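# The error term in the dynamical Landauer principle: Exact reliability of energy transmission with non-signalling assistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamical Landauer principle equates the work transmitted by a channel with $k_BT\ln2$ times its one-shot classical capacity, up to a term of order $k_BT\ln(1/\epsilon)$. For $n$ channel uses and failure probability $\epsilon=e^{-nE}$, this term is extensive. We ask whether it is real work. With non-signalling assistance, we determine the transmitted work per use for every finite-dimensional quantum channel and every $0<E<\tilde I_{1/2}$. The answer is a single-letter formula in the channel's sandwiched Rényi information $\tilde I_\alpha$, $1/2\le\alpha<1$. We then compare work with information for classical-quantum channels above the critical rate. For pure outputs, none of the term is real, with or without assistance. For commuting outputs, all of it is real with assistance, and at least half without. For general outputs with a unique optimal input distribution and positive dispersion, the fraction that is real under assistance tends, as $E\to0$, to one minus the ratio of a skew information to the dispersion.

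## I. Introduction

A channel that carries bits also carries work. Hsieh [1,2] made this quantitative by comparing the one-shot classical capacity with the work extractable from the correlation that the channel maintains. The two agree, at $k_BT\ln2$ per bit, up to a one-shot error term of order $k_BT\ln(1/\epsilon)$.

At fixed $\epsilon$, this term disappears on averaging over many uses. Good protocols, however, fail with exponentially small probability. For $\epsilon=e^{-nE}$, the known bounds leave a gap of $k_BTE$ per use. This leads to the following question:

> **(Central Question)** *At the same exponentially small failure probability, can a channel transmit more work than $k_BT\ln2$ per bit, and how much more?*

We first compute the transmitted work under non-signalling assistance for every quantum channel, at all exponents $0<E<\tilde I_{1/2}$ (Theorem 1). For classical-quantum channels above the critical rate, we then show that both ends of the gap are attained. Commuting outputs, with assistance, give the full surplus. Pure outputs give none, assisted or not (Theorem 2). Finally, under a nondegeneracy assumption, we find the assisted surplus for mixed outputs to leading order in $E$ (Theorem 3). Without assistance, our answer is exact for pure outputs, exact to leading order in $E$ for commuting outputs, and an upper bound otherwise.

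## II. Framework

All systems are finite-dimensional and logarithms are natural. The channel $\mathcal N:A\to B$ has a Stinespring isometry $V:A\to BF$ with $d_F\le d:=d_Ad_B$.

### A. Transmitting energy and information

Let $\Theta$ be a set of superchannels $\Pi(\mathcal N)=\mathcal E_{\rm post}\circ(\mathcal N\otimes\mathcal I)\circ\mathcal E_{\rm pre}$. The unassisted scenario $\Theta_{\rm C}$ contains only the identity. The non-signalling scenario $\Theta_{\rm NS}$ contains the superchannels that map every replacer channel $(\cdot)\mapsto{\rm tr}(\cdot)\sigma$ to a replacer channel [2,3].

In the energy task of Ref. [1], a referee prepares two correlated classical systems. One is encoded, sent through $\Pi(\mathcal N)$ and measured, with outcome $y$. The other has value $x$. Work is then extracted from the correlation in the resulting distribution $p(x,y)$.

We measure work in units of $k_BT$ and information in nats, so that in the notation of Ref. [1],

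$$W_\Theta^\epsilon:=\frac{W^\epsilon_{{\rm corr}|\Theta,(1)}}{k_BT},\qquad C_\Theta^\epsilon:=(\ln2)\,C^\epsilon_{\Theta,(1)}.$$

Thus $C^\epsilon_\Theta$ is the logarithm of the largest number of messages transmissible with average error at most $\epsilon$. The only property of $W^\epsilon_\Theta$ that we need follows from Åberg's theorem.

**Fact 1** *(Transmitted Work [1,4]).* For a set $\Lambda$ of pairs, let $\beta(\Lambda):=\sum_{(x,y)\in\Lambda}p(x)p(y)$. For $0<\epsilon\le1-1/\sqrt2$,

$$0\le W_\Theta^\epsilon(\mathcal N)-\sup\ln\frac1{\beta(\Lambda)}\le\ln\frac1{1-\epsilon},$$

where the supremum is over all protocols and all $\Lambda$ with $p(\Lambda)>1-\epsilon$.

Ref. [1] uses alphabets of equal size. This is no restriction, since symbols can be split at random without changing $p(\Lambda)$ or $\beta(\Lambda)$.

### B. Rényi information and permutation symmetry

Throughout, $s:=(1-\alpha)/\alpha$. The Petz and sandwiched divergences are $D_\alpha=\frac{\ln Q_\alpha}{\alpha-1}$ and $\tilde D_\alpha=\frac{\ln\tilde Q_\alpha}{\alpha-1}$, where

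$$Q_\alpha(\rho\|\omega)={\rm tr}\,\rho^\alpha\omega^{1-\alpha},\qquad\tilde Q_\alpha(\rho\|\omega)={\rm tr}\,(\omega^{s/2}\rho\,\omega^{s/2})^\alpha .$$

For $1/2\le\alpha<1$, that is $0<s\le1$, define

$$\tilde I_\alpha(\mathcal N):=\max_{\psi_{RA}\text{ pure}}\min_{\sigma_B}\tilde D_\alpha\big(\mathcal N(\psi_{RA})\,\|\,\psi_R\otimes\sigma_B\big).$$

**Fact 2** *(Additivity).* For $1/2\le\alpha<1$, the quantity $\min_\sigma\tilde D_\alpha(\rho_{RB}\|\rho_R\otimes\sigma)$ is additive on product states [5, Lemma 7]. Also, $\tilde I_\alpha(\mathcal N^{\otimes n})=n\tilde I_\alpha(\mathcal N)$ [6, Theorem 4].

For a system of dimension at most $d$, Schur–Weyl duality decomposes $n$ copies as $\bigoplus_\lambda\mathcal Q_\lambda\otimes\mathcal P_\lambda$, with permutations acting on $\mathcal P_\lambda$. Let $P_\lambda$ project onto the summand $\lambda$. Set $d_\lambda:=\dim\mathcal P_\lambda$ and $\Omega:=\sum_\lambda P_\lambda/d_\lambda$. Then

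$${\rm tr}\,\Omega=\sum_\lambda\dim\mathcal Q_\lambda\le g_n:=(n+1)^{d^2}.$$

Permutation-invariant operators have the form $\bigoplus_\lambda X_\lambda\otimes\mathbb I$, which gives the following.

**Fact 3** *(Invariant Operators).* An invariant $X\ge0$ satisfies $X\le({\rm tr}X)\Omega$ and $\|X\|\le{\rm tr}\,\Omega X$. A family of mutually orthogonal, nonzero, invariant projectors has at most $g_n$ members.

## III. Entropic Formula for Transmitted Energy

### A. Reliability of energy transmission

For $E>0$, define

$$w(E):=\sup_{1/2\le\alpha<1}\Big[\tilde I_\alpha(\mathcal N)-\frac{2\alpha-1}{1-\alpha}E\Big].\tag{1}$$

The coefficient of $E$ equals $1/s-1$. The function $w$ is finite and convex, hence continuous.

**Theorem 1** *(Exact Reliability of Energy Transmission).* For every channel $\mathcal N$, every $\Theta\subseteq\Theta_{\rm NS}$ and every $E>0$,

$$\limsup_{n\to\infty}\frac1nW_\Theta^{e^{-nE}}(\mathcal N^{\otimes n})\le w(E).$$

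If $\Theta=\Theta_{\rm NS}$ and $0<E<\tilde I_{1/2}(\mathcal N)$, the limit exists and equals $w(E)$.

This range of $E$ covers the whole non-constant part of $w$. Indeed, Hölder's inequality gives $\|\sqrt\rho\sqrt\omega\|_1\le\|\sqrt\rho\,\omega^{s/2}\|_{2\alpha}$ for states $\rho,\omega$, so

$$s\tilde I_\alpha\le\tilde I_{1/2}.\tag{2}$$

Hence $w(E)=\tilde I_{1/2}$ whenever $E\ge\tilde I_{1/2}$.

Some restriction on $E$ is necessary. If $\mathcal N$ has a full-rank Choi operator, it lies between two positive multiples of a replacer in the completely positive order. Then $p(x)p(y)\le e^{n\gamma}p(x,y)$ for a constant $\gamma$, and the work rate is zero for $E>\gamma$.

We now relate Theorem 1 to earlier work. Theorem 4 of Ref. [1], which builds on Ref. [7], locates the work rate in an interval of length $E$ above the information rate. For information itself, the non-signalling exponent (with one activating bit) is known for classical-quantum channels and is of Petz type [8]. For general channels, the Petz information can be superadditive [9]. In contrast, Eq. (1) is single-letter for all channels.

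Watanabe, Regula, Tomamichel and Takagi [10] determined the reliability of work extraction from copies of a fixed state. There, the sandwiched divergence arises from time-translation covariance, and $E$ has coefficient $1/s$. Here the input is optimised over all correlated strategies, and no covariance is imposed.

The quantity $\tilde I_\alpha$ was linked to the strong converse exponent of channel simulation by a conjecture in Ref. [6], and Ref. [11] recently determined that exponent. Proposition 1 below is a close relative of the achievability part of that problem, and we prove the form that we need. Its proof borrows the Schur–Weyl decomposition of the reverse Shannon theorem [12] and the blockwise tilting of Augustin's method [13]. The lower bound uses the pinching technique of Ref. [5] and extends non-signalling codes [14] to messages of variable length.

### B. A one-shot converse

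For an operator $Z:A\to BF$, let $\kappa(Z)$ be the least ${\rm tr}\,Y$ such that the map

$$(\cdot)\mapsto{\rm tr}(\cdot)\,Y-{\rm tr}_F[Z(\cdot)Z^\dagger]$$

is completely positive. Passing to Choi operators shows that

$$\kappa(ZK)\le\|K\|^2\kappa(Z),\qquad\kappa(Z\otimes Z')\le\kappa(Z)\kappa(Z'),\qquad\kappa\Big(\sum_{i=1}^LZ_i\Big)\le L\sum_{i=1}^L\kappa(Z_i).\tag{3}$$

**Lemma 1** *(Amplitude Bound).* Suppose $V^\dagger Z=\mathbb I$. For every non-signalling protocol and every $\Lambda$ with $p(\Lambda)\ge1-\epsilon$,

$$1\le\sqrt\epsilon\,\|Z\|+\sqrt{\kappa(Z)\,\beta(\Lambda)}.$$

*Proof.* Conditioned on $x$, encoding and pre-processing produce a state of $A$ and an auxiliary system $A'$. Let $|\phi_x\rangle$ purify it. Post-processing and measurement form a POVM $\{N_y\}$ on $BA'$, so that $p(y|x)=\langle\phi_x|V^\dagger N_yV|\phi_x\rangle$.

Let $Y=\kappa(Z)\sigma$ be optimal in the definition of $\kappa$. By the non-signalling condition, $q(y):={\rm tr}[N_y(\sigma\otimes\phi_{x,A'})]$ does not depend on $x$. Moreover,

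$$\langle\phi_x|Z^\dagger N_yZ|\phi_x\rangle\le\kappa(Z)\,q(y).$$

Since $V^\dagger Z=\mathbb I$, we have

$$1=\sum_{x,y}p(x)\langle\phi_x|V^\dagger N_yZ|\phi_x\rangle .$$

For each $x$, merge the outcomes with $(x,y)\notin\Lambda$ into one effect. By Cauchy–Schwarz and concavity of the square root, these terms contribute at most $\sqrt\epsilon\,\|Z\|$ in modulus. The other terms contribute at most

$$\sqrt{\kappa(Z)}\sum_\Lambda p(x)\sqrt{p(y|x)q(y)}=\sqrt{\kappa(Z)}\sum_\Lambda\sqrt{p(x)p(y)}\,\sqrt{p(x|y)q(y)}.$$

Apply Cauchy–Schwarz again, using $\sum_{x,y}p(x|y)q(y)\le1$. ∎

### C. Proof of Theorem 1

The upper bound requires one operator $Z$ that works for all inputs, including those entangled across channel uses.

**Proposition 1** *(A Uniform Dual Dilation).* For all $E,\delta>0$ and all large $n$, there is an operator $Z_n$ with

$$(V^{\otimes n})^\dagger Z_n=\mathbb I,\qquad\|Z_n\|^2\le e^{n(E+\delta)},\qquad\kappa(Z_n)\le e^{n(w(E)+\delta)}.$$

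*Proof.* **Step 1: Decomposing a block.** Fix a block length $\ell$ and write $g=g_\ell$. For $j=(\lambda,\mu,\nu)$, define

$$V_j:=(P^B_\mu\otimes P^F_\nu)V^{\otimes\ell}P^A_\lambda,\qquad S_j:=V_j^\dagger V_j,\qquad r_j:=\ln\frac{d_\lambda d_\mu}{d_\nu}.$$

There are at most $g^3$ labels. Each $V_j$ intertwines the permutation actions. Hence $V_j^\dagger V_{j'}=0$ for $j\ne j'$. Since $\sum_jV_j=V^{\otimes\ell}$, the $S_j$ form a POVM.

Write $V_j=U_jS_j^{1/2}$, where $U_j$ is the polar partial isometry, which also intertwines. The operator ${\rm tr}_BU_jU_j^\dagger$ is invariant, is supported in $P_\nu^F$, and has trace at most ${\rm tr}P^A_\lambda\le gd_\lambda$. Its norm is therefore at most $gd_\lambda/d_\nu$.

The Choi operator of ${\rm tr}_F[U_j(\cdot)U_j^\dagger]$ has the same nonzero spectrum and is supported in $\mathbb I\otimes P^B_\mu$. As ${\rm tr}P^B_\mu\le gd_\mu$,

$$\kappa(U_j)\le g^2e^{r_j}.\tag{4}$$

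**Step 2: A moment bound.** We claim that, for $0<s\le1$,

$$\sum_je^{-sr_j}S_j\ge\big(g\,e^{\ell\tilde I_\alpha}\big)^{-s}\,\mathbb I.\tag{5}$$

The left side is invariant. Its least eigenvalue is thus its expectation in some state $\psi=|v\rangle\langle v|\otimes\mathbb I/d_\lambda$ on one summand $\mathcal Q_\lambda\otimes\mathcal P_\lambda$. Purify $\psi$ with a system $R$ of dimension $d_\lambda$, and apply $V^{\otimes\ell}$ to obtain $|\Psi\rangle_{RBF}$.

By Fact 2, some state $\sigma$ satisfies $\tilde Q_\alpha(\Psi_{RB}\|\omega)^{1/\alpha}\ge e^{-s\ell\tilde I_\alpha}$, where $\omega=(\mathbb I/d_\lambda)\otimes\sigma$. Permuting $B$ can be undone by a unitary on $R$, and $\tilde Q_\alpha$ is concave in $\sigma$. So we may take $\sigma$ invariant, and then $\sigma\le\Omega_B$.

The operator $X:={\rm tr}_{RB}[\omega^s\Psi]$ has the same nonzero spectrum as $\omega^{s/2}\Psi_{RB}\,\omega^{s/2}$. Hölder's inequality gives $({\rm tr}X^\alpha)^{1/\alpha}\le{\rm tr}X\tau^{-s}$ for every state $\tau>0$. Taking $\tau=\Omega_F/{\rm tr}\,\Omega_F$ yields

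$$e^{-s\ell\tilde I_\alpha}\le g^sd_\lambda^{-s}\langle\Psi|\Omega_B^s\otimes\Omega_F^{-s}|\Psi\rangle=g^s\sum_je^{-sr_j}\,{\rm tr}\,\psi S_j .$$

This proves Eq. (5).

**Step 3: Tilting one block.** Put $w':=w(E)+(\ln g)/\ell$. For any state $\psi$ on a block, let $u(j)={\rm tr}\,\psi S_j$ and $u_s(j)\propto u(j)e^{-sr_j}$. Let $D_s$ be the relative entropy of $u_s$ with respect to $u$. By Eq. (5),

$$\mathbb E_{u_s}r+D_s=-\frac1s\ln\mathbb E_ue^{-sr}-\Big(\frac1s-1\Big)D_s\le\ell\tilde I_\alpha+\ln g-\Big(\frac1s-1\Big)D_s .$$

If $D_1\le\ell E$, choose $s=1$. Otherwise, by continuity and $D_0=0$, choose $s$ with $D_s=\ell E$. In both cases,

$$D_s\le\ell E,\qquad\mathbb E_{u_s}r+D_s\le\ell w'.\tag{6}$$

Also, $|\ln(u_s/u)|\le2\max_j|r_j|$ on the support of $u$.

**Step 4: Many blocks.** Let $n=k\ell$. For $\mathbf j=(j_1,\dots,j_k)$, let $V_{\mathbf j},U_{\mathbf j},S_{\mathbf j}$ be the tensor products, and let $r_{\mathbf j}=\sum_ir_{j_i}$. Define

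$$a_{\mathbf j}:=\min\{1,e^{n(w'-E)-r_{\mathbf j}}\},\qquad S:=\sum_{\mathbf j}a_{\mathbf j}S_{\mathbf j}.$$

Measure an arbitrary state $\phi$ of $A^n$ block by block, and let $u(\mathbf j)={\rm tr}\,\phi S_{\mathbf j}$. Conditioned on earlier outcomes, each outcome has a law of the form treated in Step 3. Tilt every conditional law as in that step. This gives a law $u'(\mathbf j)$, and we set $L=\ln(u'/u)$.

Under $u'$, both $L$ and $r+L$ are sums of bounded increments whose conditional means obey Eq. (6). Fix $\eta>0$. By Chebyshev's inequality for martingales, for all large $k$ and uniformly in $\phi$, the event

$$L\le n(E+\eta),\qquad r+L\le n(w'+\eta)$$

has $u'$-probability at least $1/2$. On this event, $a_{\mathbf j}e^{-L}\ge e^{-n(E+\eta)}$. Hence ${\rm tr}\,\phi S=\mathbb E_{u'}[a\,e^{-L}]\ge\frac12e^{-n(E+\eta)}$ for every $\phi$. So $S$ is invertible, with

$$\|S^{-1}\|\le2e^{n(E+\eta)}.$$

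**Step 5: The operator.** Set $Z:=\sum_{\mathbf j}a_{\mathbf j}V_{\mathbf j}S^{-1}$. Orthogonality of the ranges gives $(V^{\otimes n})^\dagger Z=\mathbb I$. As $a_{\mathbf j}\le1$, it also gives $Z^\dagger Z\le S^{-1}$.

The summand $\mathbf j$ equals $U_{\mathbf j}K_{\mathbf j}$, where $K_{\mathbf j}=a_{\mathbf j}S_{\mathbf j}^{1/2}S^{-1}$. Since $a_{\mathbf j}S_{\mathbf j}\le S$, we have $\|K_{\mathbf j}\|^2\le a_{\mathbf j}\|S^{-1}\|$. There are at most $g^{3k}$ summands, so Eqs. (3) and (4) give

$$\kappa(Z)\le g^{6k}g^{2k}e^{n(w'-E)}\|S^{-1}\|\le2g^{9k}e^{n(w(E)+\eta)}.$$

Choose $\eta=\delta/3$ and $\ell$ with $9\ln g_\ell\le\ell\delta/3$. If $\ell$ does not divide $n$, tensor $Z$ with $V$ on the remaining uses, at a bounded cost in $\kappa$. ∎

*Proof of the upper bound.* Take $0<E'<E$ and $0<\delta<E-E'$, and apply Proposition 1 at $E'$. For $\epsilon=e^{-nE}$, we have $\sqrt\epsilon\,\|Z_n\|\to0$. For large $n$, Lemma 1 thus gives

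$$\beta(\Lambda)\ge\tfrac14e^{-n(w(E')+\delta)}.$$

Use Fact 1, and let $\delta\to0$ and $E'\to E$. ∎

*Proof of the lower bound.* Since $w(E)\ge\tilde I_{1/2}>E$, it suffices to achieve each rate

$$w_\alpha:=\tilde I_\alpha-(1/s-1)E$$

that exceeds $E$. Write $g=g_n$ and $\epsilon=e^{-nE}$. Let $\psi_{RA}$ attain $\tilde I_\alpha$, with $R$ restricted to the support of $\psi_R$. Set $\rho=\mathcal N(\psi)^{\otimes n}$ and $\omega=\psi_R^{\otimes n}\otimes\Omega_B$.

**Step 1: Grading the runs.** Let $\hat\rho$ be the pinching of $\rho$ with respect to $\omega$, and let $\{G_z\}$ be the joint eigenprojectors of $\hat\rho$ and $\omega$. They are invariant, so there are at most $g$ of them. Put $p_z={\rm tr}\,\rho G_z$ and $q_z={\rm tr}\,\omega G_z$.

The pinching is a uniform average of at most $g$ conjugations by unitaries commuting with $\omega$. Subadditivity of $X\mapsto{\rm tr}X^\alpha$ and Fact 2 therefore give

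$$\sum_zp_z^\alpha q_z^{1-\alpha}=\tilde Q_\alpha(\hat\rho\|\omega)\le g^{1-\alpha}\tilde Q_\alpha(\rho\|\omega)\le\big(g^2e^{-n\tilde I_\alpha}\big)^{1-\alpha}.$$

In particular, $p_z^{1/s}q_z\le g^2e^{-n\tilde I_\alpha}$ for every $z$.

From now on, keep only the labels with $p_z\ge\epsilon/(2g)$. Let $G$ be the sum of their projectors, so that ${\rm tr}\,\rho G^\perp\le\epsilon/2$. With $b:=g^2(2g)^{1/s}$, each kept label satisfies

$$q_z\le b\,e^{-n(w_\alpha-E)},\qquad p_zq_z\le b\,e^{-nw_\alpha}.\tag{7}$$

For large $n$, we thus have $q_z\le1/(9g)$.

**Step 2: Enforcing the non-signalling condition.** For $X$ on $R^nB^n$, write $\langle X\rangle:={\rm tr}_R[(\psi_R^{\otimes n}\otimes\mathbb I)X]$. Fact 3 gives $\|\langle G_z\rangle\|\le q_z$, so $\|\langle G\rangle\|\le1/9$.

On Hermitian operators on $B^n$, define

$$\Gamma(X):=\langle G^\perp XG^\perp\rangle=X-\langle G\rangle X-X\langle G\rangle+\langle GXG\rangle .$$

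Then $\|\Gamma(X)-X\|\le\|X\|/3$. Hence $\Gamma$ is invertible, and $\|\Gamma^{-1}(X)-X\|\le\|X\|/2$. It follows that

$$X_z:=\Gamma^{-1}(2q_z\mathbb I),\qquad X'_z:=\Gamma^{-1}(2q_z\mathbb I-\langle G_z\rangle)$$

both lie between $0$ and $3q_z\mathbb I$.

Let $M_z:=\lfloor1/(3gq_z)\rfloor\ge1/(6gq_z)$. The input is a tuple $m=(m_z)_z$ of independent uniform symbols $m_z\in\{1,\dots,M_z\}$, and the referee's value is $x=m$.

The superchannel records $m$, prepares $\psi^{\otimes n}$, and sends $A^n$ through the channel. It then measures $R^nB^n$ with the effects

$$N_{z,t|m}=\begin{cases}G_z+G^\perp X'_zG^\perp,&t=m_z,\\G^\perp X_zG^\perp,&t\ne m_z,\end{cases}\qquad t\in\{1,\dots,M_z\}.$$

Their sum is at most $G+\sum_z3M_zq_zG^\perp\le\mathbb I$. The remainder is assigned to a failure outcome.

By construction, $\langle N_{z,t|m}\rangle=2q_z\mathbb I$ for every $m$. The output for any replacer is thus independent of $m$, so the superchannel lies in $\Theta_{\rm NS}$.

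**Step 3: The work.** Take $\Lambda=\{(m,(z,t)):t=m_z\}$. Then $p(\Lambda)\ge{\rm tr}\,\rho G>1-\epsilon$. The output has label $z$ with probability at most $p_z+3M_zq_z\epsilon/2\le2p_z$. By Eq. (7),

$$\beta(\Lambda)\le\sum_z\frac{2p_z}{M_z}\le12g\sum_zp_zq_z\le12g^2b\,e^{-nw_\alpha}.$$

The prefactor is polynomial in $n$, so Fact 1 completes the proof. ∎

The protocol shows where a surplus can come from. The label $z$ tells the receiver how good the run was. A message of fixed length must fit through the worst run that is not discarded, which has the largest $q_z$. Work is instead governed by $\sum_zp_zq_z$, in which a bad run is discounted by its probability.

## IV. Thermodynamic Meaning of the Error Term

### A. Commuting and pure outputs

Consider a classical-quantum channel $\mathcal N(\cdot)=\sum_x\langle x|\cdot|x\rangle\rho_x$, with Holevo capacity $\chi$. Every output has the form $\sum_x\pi(x)\phi_x\otimes\rho_x$. By data processing, orthogonal $\phi_x$ are optimal in $\tilde I_\alpha$. The minimax theorem then gives the first of the formulas

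$$\tilde I_\alpha=\min_\sigma\max_x\tilde D_\alpha(\rho_x\|\sigma),\qquad I_\alpha:=\min_\sigma\max_xD_\alpha(\rho_x\|\sigma).\tag{8}$$

The second defines the Petz Rényi capacity. Put

$$c(E):=\sup_{0<\alpha<1}\Big[I_\alpha-\frac\alpha{1-\alpha}E\Big].$$

**Definition 1** *(Subcritical Exponents).* An exponent $E>0$ is *subcritical* if $c(E)$ is positive and the supremum is attained at some $\alpha\ge1/2$.

This is the usual regime of rates above the critical rate. It contains all small $E$ whenever $I_{1/2}<\chi$.

**Fact 4** *(Transmitted Information).* For a classical-quantum channel, a subcritical $E$ and $\Theta_{\rm C}\subseteq\Theta\subseteq\Theta_{\rm NS}$, we have $\frac1nC_\Theta^{e^{-nE}}(\mathcal N^{\otimes n})\to c(E)$.

This combines two known results. At rate $r$, unassisted codes achieve the error exponent $s(I_\alpha-r)$ for each $\alpha\in[1/2,1)$ [15–17]. Non-signalling codes cannot exceed $\sup_{0<\alpha\le1}s(I_\alpha-r)$ [8, Theorem 4.1], which extends Dalai's bound [18].

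Define the *work surplus* per use by

$$\Delta_n^\Theta(E):=\frac1n\Big[W_\Theta^{e^{-nE}}(\mathcal N^{\otimes n})-C_\Theta^{e^{-nE}}(\mathcal N^{\otimes n})\Big].$$

**Theorem 2** *(Both Ends of the Gap Are Attained).* Let $\mathcal N$ be classical-quantum, and let $E$ be subcritical with optimal order $\alpha\ge1/2$.

1. If every $\rho_x$ is pure, then $\Delta_n^\Theta(E)\to0$ for every $\Theta_{\rm C}\subseteq\Theta\subseteq\Theta_{\rm NS}$.
2. If the $\rho_x$ commute, then $\Delta_n^{\rm NS}(E)\to E$. Without assistance,
$$\alpha E\le\liminf_n\Delta_n^{\rm C}(E)\le\limsup_n\Delta_n^{\rm C}(E)\le E.$$
3. In general, $\limsup_n\Delta^{\rm C}_n(E)\le w(E)-c(E)$. If also $E<\tilde I_{1/2}$, then $\Delta_n^{\rm NS}(E)\to w(E)-c(E)$.

The unassisted lower bound in part 2 is an application of Forney's list-decoding bound [19], whose short derivation we include. If $I_{\alpha'}<\chi$ for all $\alpha'<1$, the optimal order tends to $1$ as $E\to0$. The unassisted surplus is then $E(1-o(1))$.

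*Proof.* Part 3 follows from Theorem 1 and Fact 4.

For part 1, purity gives, at every order $\alpha'\in(1/2,1)$ with $s'=(1-\alpha')/\alpha'$,

$$\tilde D_{\alpha'}(\rho_x\|\sigma)=-\frac1{s'}\ln{\rm tr}\,\rho_x\sigma^{s'}=D_{1-s'}(\rho_x\|\sigma).$$

So $\tilde I_{\alpha'}=I_{1-s'}$. The coefficient of $E$ in $c(E)$ at order $1-s'$ is $1/s'-1$, the same as in Eq. (1). The endpoint $\alpha'=1/2$ can be dropped from Eq. (1) by monotonicity in the order. Hence $w(E)=c(E)$, and the limit superior of the surplus is at most zero.

Conversely, take a code with $M$ messages and error at most $\epsilon/2$. The diagonal $\Lambda$ has $\beta(\Lambda)=1/M$. Random coding therefore achieves the work rate $c(E)$.

For part 2, $\sigma$ may be taken diagonal in Eq. (8), so the sandwiched and Petz capacities agree. Hence $w(E)=c(E)+E$. Positivity of $c(E)$ and Eq. (2) give $E<sI_\alpha\le\tilde I_{1/2}$. Part 3 now gives everything except the unassisted lower bound.

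For that bound, measure in the common eigenbasis, and draw $M$ codewords $x_m$ i.i.d. from the input distribution optimal for $I_\alpha$. Put $\Xi_m(y)=\sum_{m'\ne m}p(y|x_{m'})$. Since $1-\alpha=\alpha s$, we have $\Xi_m^{1-\alpha}\le(\sum_{m'\ne m}p(y|x_{m'})^\alpha)^s$. By Jensen's inequality, some codebook satisfies

$$\frac1M\sum_{m,y}p(y|x_m)^\alpha\,\Xi_m(y)^{1-\alpha}\le K:=M^se^{-nsI_\alpha}.$$

Take $\Lambda=\{(m,y):p(y|x_m)\ge\theta\,\Xi_m(y)\}$ with $\theta=K^{1/\alpha}$. Then

$$p(\Lambda^c)\le\theta^{1-\alpha}K=K^{1/\alpha},\qquad\beta(\Lambda)\le\frac{1+\theta^{-\alpha}K}M=\frac2M.$$

Finally, $K^{1/\alpha}<e^{-nE}$ whenever $\frac1n\ln M<I_\alpha-\alpha E/s=c(E)+\alpha E$. ∎

### B. Mixed outputs

Restrict $B$ to the joint support of the $\rho_x$. Suppose the capacity-achieving distribution $\pi$ is unique, and let $\sigma=\sum_x\pi(x)\rho_x>0$. Write $\rho_x=\sum_ip_i|i\rangle\langle i|$ in a full eigenbasis, suppressing the dependence on $x$. Define

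$$\mathsf V:=\sum_x\pi(x)\,{\rm tr}\,\rho_x(\ln\rho_x-\ln\sigma-\chi)^2,$$

$$\mathsf J:=\sum_x\pi(x)\sum_{i,j}\Big[\frac{p_i+p_j}2-\mathsf m(p_i,p_j)\Big]\,|\langle i|\ln\sigma|j\rangle|^2,$$

where $\mathsf m(a,b):=ab\,\frac{\ln a-\ln b}{a-b}$ is extended by continuity. Here $\mathsf V$ is the channel dispersion, and $\mathsf J$ is a skew information of the kind studied by Hansen [20]. The bracket is nonnegative and vanishes only when $p_i=p_j$.

**Theorem 3** *(The Real Fraction of the Error Term).* Let $\mathcal N$ be classical-quantum, with a unique capacity-achieving distribution and $\mathsf V>0$. Then

$$\lim_{E\to0}\ \lim_{n\to\infty}\frac{\Delta_n^{\rm NS}(E)}E=1-\frac{\mathsf J}{\mathsf V}.$$

The same number bounds the corresponding limit superior without assistance.

The proof is in Appendix A. The fraction equals $1$ exactly when every $\rho_x$ used by $\pi$ commutes with $\sigma$, and it equals $0$ for pure outputs.

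Every intermediate value occurs. Take $\rho_\pm=(\mathbb I\pm a\sigma_x+b\sigma_z)/2$, with Pauli matrices $\sigma_x,\sigma_z$ and fixed $0<a<1$. As $b$ runs from $0$ to $\sqrt{1-a^2}$, the fraction moves continuously from $1$ to $0$.

## V. Conclusion

The term $k_BT\ln(1/\epsilon)$ in the dynamical Landauer principle cannot be removed in general, and it is not always present. Above the critical rate, a channel with commuting outputs delivers all of it as extra work under non-signalling assistance, and at least half of it unassisted. A channel with pure outputs delivers none. Both statements are tied to one formula, Eq. (1), which gives the assisted work rate of every quantum channel for $0<E<\tilde I_{1/2}$.

We leave three questions open. First, what is the unassisted surplus for noncommuting mixed outputs, where we have only an upper bound? Second, can shared entanglement replace non-signalling assistance in Theorem 1? Third, what is the assisted work rate for $E\ge\tilde I_{1/2}$?

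## Appendix A: Proof of Theorem 3

For an input distribution $\pi'$ and a state $\xi$, define

$$f_s(\pi',\xi):=\frac1{\alpha-1}\ln\sum_x\pi'(x)Q_\alpha(\rho_x\|\xi),$$

and define $\tilde f_s$ likewise with $\tilde Q_\alpha$. The sums are linear in $\pi'$, and concave and continuous in $\xi$. Hence $f_s$ and $\tilde f_s$ have saddle points $(\pi_s,\sigma_s)$ and $(\tilde\pi_s,\tilde\sigma_s)$, with values $I_\alpha$ and $\tilde I_\alpha$.

**Convergence of saddle points.** We have $\max_xD_\alpha(\rho_x\|\sigma_s)=I_\alpha\le\chi$. By monotonicity in the order, any limit point $\sigma'$ as $s\to0$ satisfies $D(\rho_x\|\sigma')\le\chi$ for all $x$. Averaging over $\pi$ gives $\chi+D(\sigma\|\sigma')\le\chi$, so $\sigma'=\sigma$. Thus $I_\alpha\to\chi$.

Since $f_s(\pi_s,\xi)\ge I_\alpha$ for every $\xi>0$, every limit point of $\pi_s$ achieves capacity. Hence $\pi_s\to\pi$. The same argument applies to $(\tilde\pi_s,\tilde\sigma_s)$.

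**First order.** Near $(\pi,\sigma)$, Taylor expansion gives, uniformly,

$$f_s(\pi',\xi)=\sum_x\pi'(x)D(\rho_x\|\xi)-\frac s2\mathsf V(\pi',\xi)+O(s^2).$$

Here $\mathsf V(\pi',\xi)$ is the relative entropy variance of the joint state with respect to $\pi'\otimes\xi$. It is continuous, and $\mathsf V(\pi,\sigma)=\mathsf V$. Using $f_s(\pi,\sigma_s)\le I_\alpha\le f_s(\pi_s,\sigma)$, we obtain

$$I_\alpha=\chi-\frac s2\mathsf V+o(s).\tag{A1}$$

**Difference of the divergences.** Fix $\rho=\rho_x$ and $L=\ln\xi$, and consider

$$\Phi(t,\alpha):={\rm tr}(\sqrt\rho\,e^{tL}\sqrt\rho)^\alpha-{\rm tr}\,\rho^\alpha e^{\alpha tL}.$$

Then $\Phi(s,\alpha)=\tilde Q_\alpha-Q_\alpha$. The first trace can be taken on the support of $\rho$, so $\Phi$ is jointly analytic in $(t,\alpha,L)$ near $t=0$, $\alpha=1$. It vanishes at $\alpha=1$, and both $\Phi$ and $\partial_t\Phi$ vanish at $t=0$. Hence $\Phi=(1-\alpha)t^2h$ with $h$ analytic.

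Second-order perturbation theory gives the coefficient of $t^2$ in $\Phi$ as

$$\frac\alpha2\Big[(1-\alpha)\,{\rm tr}\,\rho^\alpha L^2+\sum_{p_i,p_j>0}\frac{p_i^{\alpha-1}-p_j^{\alpha-1}}{p_i-p_j}\,p_ip_j|L_{ij}|^2\Big].$$

Dividing by $1-\alpha$ and letting $\alpha\to1$,

$$h(0,1)=\frac12\sum_{i,j}\Big[\frac{p_i+p_j}2-\mathsf m(p_i,p_j)\Big]|L_{ij}|^2.$$

Consequently, $f_s-\tilde f_s=\frac12s^2\mathsf J(\pi',\xi)+O(s^3)$ uniformly near $(\pi,\sigma)$, where $\mathsf J(\pi',\xi)$ is continuous and $\mathsf J(\pi,\sigma)=\mathsf J$. The saddle inequalities give

$$(f_s-\tilde f_s)(\tilde\pi_s,\sigma_s)\le I_\alpha-\tilde I_\alpha\le(f_s-\tilde f_s)(\pi_s,\tilde\sigma_s).$$

Therefore

$$I_\alpha-\tilde I_\alpha=\tfrac12\mathsf Js^2+o(s^2).\tag{A2}$$

**Optimising the order.** By Eq. (A1), $I_{1/2}<\chi$, so all small $E$ are subcritical. They also satisfy $E<\tilde I_{1/2}$, since the $\rho_x$ are not all equal. Thus part 3 of Theorem 2 applies.

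Let $s_1$ and $s_2$ maximise $I_\alpha-E/s$ and $\tilde I_\alpha-E/s$ over $0<s\le1$, respectively. Both capacities are nonincreasing in $s$, and both have the expansion (A1). Comparison with $s=\sqrt{2E/\mathsf V}$ shows that $s_i\to0$ and

$$\frac{s_i\mathsf V}2(1+o(1))+\frac E{s_i}\le\sqrt{2\mathsf VE}\,(1+o(1)).$$

This forces $s_i^2=(2E/\mathsf V)(1+o(1))$. Finally, the definitions of $w$ and $c$ give

$$E-(I_\alpha-\tilde I_\alpha)\big|_{s_1}\le w(E)-c(E)\le E-(I_\alpha-\tilde I_\alpha)\big|_{s_2}.$$

By Eq. (A2), both sides equal $E(1-\mathsf J/\mathsf V)+o(E)$. ∎
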